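# THE PASS–MEMORY TRADEOFF FOR LEARNING FINITE DIMENSIONAL FAMILIES OF DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how passes, memory and samples trade off when a distribution is learned from $n$ independent samples stored in adversarial order. For every family of metric dimension $D$, with no smoothness assumption, $\ell$ passes and $S\ge\mathrm{polylog}(n)$ bits suffice for $L^1$ error

$$\tilde O\big(n^{-1/2}+(nS)^{-(1-\gamma^\ell)/2}\big),\qquad \gamma=\frac{D}{D+2}.$$

For every $D$ we give a family on which no randomized algorithm does better. The rate $n^{-1/2}$ therefore costs $\tilde\Theta(n^{1/((1+2/D)^\ell-1)})$ bits in the worst case, and with polylogarithmic memory it takes $(1+o(1))\log\log n/\log(1+2/D)$ passes.

The same law governs the problem of locating the components of a mixture of two uniform distributions on the line. Accuracy $1/n$ requires, and is attained with, $\tilde\Theta(n^{1/(2^\ell-1)})$ bits.

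## 1. Introduction.

A data set that is too large for main memory is read from storage in sequential passes. Its points may be independent draws from one distribution, but their order is seldom random, since files are sorted and merged for other purposes. A learning algorithm for such data should work for every order, and its main costs are its passes and its memory.

Chang and Kannan [10] studied this setting for mixtures of $k$ uniform distributions on the line. By repeatedly zooming in on the jumps of the density, they obtained $L^1$ error $\epsilon$ with $2\ell$ passes and $\tilde O(k^3\epsilon^{-2/\ell})$ memory. They argued that a tradeoff of the form $\epsilon^{-\Theta(1/\ell)}$ is intrinsic. Their lower bound, however, concerns a modified problem, in which the first three steps of the density must be learned in the presence of up to $1/\epsilon$ others. This leaves a basic question open: *when the data come from a fixed finite dimensional model, what is an additional pass worth?*

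We answer the question in terms of the metric dimension of the model, the quantity that controls sample complexity in the theory of Le Cam and Birgé. Passes are necessary, already for two uniform components. But the exponent of the memory decreases geometrically in $\ell$, much faster than $1/\ell$.

The algorithm rests on the following count. Suppose the distribution is known to lie in a ball of radius $R$. About $(R/r)^D$ test statistics locate it to within $r$. Each has signal $r$ and noise only $n^{-1/2}$, so $nr^2$ of them can share one small sketch. A pass can thus shrink the radius from $R$ to $r$ whenever

$$(R/r)^D\lesssim nSr^2. \tag{1.1}$$

Iterating (1.1) gives the stated error.

For the lower bound, the adversary splits a mixture into $\ell+1$ layers, each revealing one more digit of the parameter. The layers are presented from finest to coarsest, with their points hidden among background points. When (1.1) fails, a layer cannot be seen until the previous digit is known, and that digit arrives too late in the pass to be used.

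### 1.1. Our Results.

Here $\ell$ is any positive integer. Constants depend on the dimension bound of the family, and $\tilde O$ hides powers of $\log n$.

1. In Section 3, we give the algorithm for all families of dimension $D$ in $L^1$ distance, or in $L^2$ distance when densities are bounded. With $\tilde O(n^{1/((1+2/D)^\ell-1)})$ bits it attains error $O(\mathrm{OPT}+n^{-1/2})$, where $\mathrm{OPT}$ is the distance from the true distribution to the family. The same holds in Hellinger distance with $D+2$ in place of $D$.
2. In Section 4, we prove a general lower bound for layered mixtures.
3. In Section 5, we deduce that the $L^1$ and $L^2$ exponents are optimal for every $D$ and $\ell$, and that $\Theta(\log\log n)$ passes are needed for polylogarithmic memory in all three distances. For a mixture of two uniform distributions, the optimal error in the location is $\tilde\Theta(1/n+(nS)^{-(1-2^{-\ell})})$. Accuracy $1/n$ thus costs about $n,\ n^{1/3},\ n^{1/7},\ n^{1/15}$ bits in one, two, three and four passes.
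4. In Section 6, we show that the same exponent holds for any fixed number of uniform components with separated jumps.

### 1.2. Related Work.

*Learning from a stream.* The algorithm of [10] was extended to $\mathbb R^d$ by Chang [9] and improved by Guha and McGregor [11]. Most later work on inference with little memory assumes random order; see [1] and the survey [5]. We know of no earlier tight pass–memory tradeoff for a fixed finite dimensional model in adversarial order.

*Estimation by tests.* Estimators built from nets and pairwise tests are due to Le Cam [16], Birgé [6] and Yatracos [22]. Our Hellinger test is that of Baraud and Birgé [4]. We choose the pairs to test by a well-separated pair decomposition, as in [13].

*Multiple pass algorithms.* Selection has an $n^{\Theta(1/\ell)}$ tradeoff in adversarial order [20]. In random order it takes $\Theta(\log\log n)$ passes with polylogarithmic memory [8, 12]. Indyk, Price and Woodruff [14] obtain $O(\log\log n)$ rounds in adaptive sparse recovery by exploiting surplus signal-to-noise ratio, as we do. Approximating a maximum by Euclidean sketches of groups of coordinates is a standard device; see [21].

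*Lower bounds.* Hiding one planted point in each stretch of a stream is the approach of [3, 18] to the needle problem. We use an inequality of Jayram [15], which Braverman et al. [7] brought into statistical estimation. Presenting information in the wrong order is the principle behind round elimination [19].

## 2. Preliminaries.

### 2.1. The Model.

The input consists of $n\ge2$ independent samples from a distribution $P$, ordered by an adversary. An algorithm uses $S$ bits if it retains at most $S$ bits from one point to the next and computes its output from its final state. The family $\mathcal F$ is part of the program, and running time is not charged.

Our algorithms pay for their random bits and tolerate a new order in every pass. Our lower bounds allow free random bits and a free clock, and use the same order in all passes. Logarithms are natural.

### 2.2. Dimension and Tests.

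We identify distributions with their densities and write $F\phi=\int\phi\,dF$. The distance $\rho$ is one of the three below. Each comes with an exponent $a$ and, for $u=\rho(F,G)>0$, a *test* $\phi_{F,G}$ (with $0/0=0$).

| Distance | $\rho(F,G)$ | $\phi_{F,G}$ | $a$ |
|---|---|---|---|
| $L^1$ | $\lVert F-G\rVert_1$ | $\mathrm{sign}(F-G)$ | 0 |
| $L^2$ | $\lVert F-G\rVert_2$ | $(F-G)/u$ | 0 |
| Hellinger | $\lVert\sqrt F-\sqrt G\rVert_2$ | $\frac1u\cdot\frac{\sqrt F-\sqrt G}{\sqrt F+\sqrt G}$ | 1 |

In the $L^2$ case, all densities, including $P$, are assumed to be at most $1$ with respect to a fixed measure. In every case $\rho\le2$. A set is *$r$-separated* if its pairwise distances exceed $r$.

**DEFINITION 2.1.** *A family $\mathcal F$ has dimension $D>0$ if there is a constant $K$ such that, for all $0<r\le R$, every $r$-separated subset of a ball of radius $R$ in $\mathcal F$ has at most $K(R/r)^D$ elements.*

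For example, a family with parameter $z\in\mathbb R^d$ and $\rho(F_z,F_{z'})=\Theta(\|z-z'\|^\alpha)$ has dimension $d/\alpha$.

**LEMMA 2.2.** *Let $u=\rho(F,G)$, $\phi=\phi_{F,G}$ and $\lambda\ge1$. Then $F\phi-G\phi=u$ and $|\phi|\le2/u$. If $H$ and $H'$ are within $\lambda u$ of $F$, then*

$$H\phi^2\le4\lambda^{2a},\qquad |H\phi-H'\phi|\le4\lambda^a\rho(H,H').$$

*Proof.* The first two statements are immediate. So are the last two for $L^1$ and, by Cauchy–Schwarz, for $L^2$. In the Hellinger case, $|\phi|\le1/u$ and $\|\sqrt F\phi\|_2\le1$. Hence

$$\|\sqrt H\phi\|_2\le1+\rho(H,F)/u\le2\lambda,$$

and likewise for $H'$. By Cauchy–Schwarz, $|H\phi-H'\phi|\le\rho(H,H')\,\|(\sqrt H+\sqrt{H'})\phi\|_2$. □

### 2.3. Two Known Tools.

**FACT 2.3** (Alon, Matias and Szegedy [2]). *There is a random sign matrix with $g$ columns and $O(\log(1/\delta))$ rows, specified by $O(\log(2g)\log(1/\delta))$ bits, with the following property. For each fixed $y\in\mathbb R^g$, with probability at least $1-\delta$, the image of $y$ yields an estimate in $[\frac12\|y\|_2,\frac32\|y\|_2]$.*

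**FACT 2.4** (Jayram [15]). *Let $L_1,\dots,L_t$ be nonnegative random variables with $\mathbf E\prod_{i\in I}L_i=1$ for every set $I$ of indices. Then*

$$\mathbf E\Big(1-\sqrt{\textstyle\prod_iL_i}\Big)^2\le4\sum_i\mathbf E\big(1-\sqrt{L_i}\big)^2.$$

We recall the proof, since our formulation differs slightly. Pad with constants $1$ so that $t$ is a power of two. In the norm $\|Y\|^2=\mathbf EY^2$, the hypothesis gives

$$\sum_{i<i'}\|1-\sqrt{L_iL_{i'}}\|^2=\sum_{i<i'}\|\sqrt{L_i}-\sqrt{L_{i'}}\|^2\le t\sum_i\|1-\sqrt{L_i}\|^2.$$

Some perfect matching of the indices carries at most a $1/(t-1)$ fraction of the left side. Replacing matched variables by their products preserves the hypothesis, halves $t$, and multiplies $\sum_i\|1-\sqrt{L_i}\|^2$ by at most $t/(t-1)$. Iterate, and use $\prod_{h\ge1}(1-2^{-h})^{-1}<4$.

## 3. The Multiple Pass Algorithm.

Throughout this section $\mathcal F$ has dimension $D$, and

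$$\Delta=D+2a,\qquad\gamma=\Delta/(\Delta+2).$$

**THEOREM 3.1.** *Let $n^{-1/2}\le\sigma\le\epsilon\le1$ and $T=\epsilon^{-2/(1-\gamma^\ell)}$. Algorithm LOCALIZE makes at most $\ell$ passes and uses $O((1+\sigma^2T)\log^3n)$ bits. If $\rho(P,\mathcal F)\le\sigma$, it outputs a member of $\mathcal F$ within $O(\epsilon)$ of $P$, except with probability $e^{-n\epsilon^2}/20+1/(50n)$.*

Taking $\sigma=n^{-1/2}$ and solving for $\epsilon$ gives the error bound in the abstract.

Fix a maximal $\sigma$-separated set $\mathcal N\subseteq\mathcal F$. It has $n^{O(1)}$ elements, and one of them, $F^*$, is within $3\sigma$ of $P$. From now on $B(F,R)$ denotes a closed ball in $\mathcal N$. Let $\hat P\phi$ be the sample average of $\phi$ after its values are rounded to multiples of $1/n$.

### 3.1. Small Families of Tests.

**LEMMA 3.2.** *For $F_0\in\mathcal N$ and $r\le R$ there is a set $\Phi(F_0,R,r)$ of $O((R/r)^D)$ tests $\phi_{F,G}$, each with $F,G\in B(F_0,R)$ and $\rho(F,G)\ge r/2$, with the following property. If $F',G'\in B(F_0,R)$ and $|F'\phi-G'\phi|<r/2$ for all these tests, then $\rho(F',G')<r$.*

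*Proof.* For each $s=2^ir\le2R$ with $i\ge0$, take a maximal $(s/100)$-separated subset $Z_s$ of $B(F_0,R)$. Include $\phi_{F,G}$ whenever $F,G\in Z_s$ and $s/2\le\rho(F,G)\le3s$. There are $O((R/s)^D)$ choices of $F$ and $O(1)$ choices of $G$ for each. Summing over $s$ gives the size bound.

Suppose $\rho(F',G')\ge r$, and choose $s$ with $s\le\rho(F',G')<2s$. Take $F,G\in Z_s$ within $s/100$ of $F',G'$ respectively. Then $0.98s\le\rho(F,G)\le2.02s$, so $\phi=\phi_{F,G}$ is included. Lemma 2.2 with $\lambda=2$ gives $F'\phi-G'\phi\ge0.98s-0.16s\ge r/2$. □

**LEMMA 3.3.** *Suppose $F^*\in B(F_0,R)$ and $3\sigma\le r\le R$, and put $\lambda=6R/r$. For each fixed $\phi\in\Phi(F_0,R,r)$ and $0<t\le r$,*

$$\Pr\big[|\hat P\phi-F^*\phi|>13\lambda^a\sigma+t\big]\le2\exp\big(-nt^2/(14\lambda^{2a})\big).$$

*Proof.* Write $\phi=\phi_{F,G}$. Both $P$ and $F^*$ are within $3R\le\lambda\rho(F,G)$ of $F$. By Lemma 2.2,

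$$|P\phi-F^*\phi|\le12\lambda^a\sigma,\qquad P\phi^2\le4\lambda^{2a},\qquad|\phi-P\phi|\le8/r.$$

Rounding contributes at most $1/n\le\sigma$. Now apply Bernstein's inequality. □

### 3.2. The Algorithm.

Let $A$ be a sufficiently large constant power of two. Put $r_j=T^{-(1-\gamma^j)/2}$, so that $r_0=1$ and $r_\ell=\epsilon$. Since $\Delta(1-\gamma)/2=\gamma$,

$$(r_{j-1}/r_j)^\Delta=T^{\gamma^j}=Tr_j^2. \tag{3.1}$$

Let $R_j$ be the least integer power of two that is at least $Ar_j$. Define the noise level

$$\xi=\xi(R,r)=A(R/r)^a\sigma\sqrt{\log n}.$$

For each power of two $s$, fix a maximal $s$-separated set $Y_s\subseteq\mathcal N$. The algorithm appears in Figure 3.1.

> **Algorithm LOCALIZE.** Start with any $F_0\in\mathcal N$. For $j=1,\dots,\ell$, set $R=R_{j-1}$ and $r=R_j$. If $r=R$, skip the pass. Otherwise replace $F_0$ by the output of SKETCH if $r\ge16\xi$, and by that of TABULATE if not. Output the final $F_0$.
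>
> **Subroutine SKETCH**
> 1. Split $\Phi(F_0,R,r)$ into as few groups as possible of size at most $g=\lfloor(r/(16\xi))^2\rfloor$.
> 2. In one pass, sketch the vector $(\hat P\phi)_\phi$ of each group by Fact 2.3, using fresh random bits.
> 3. For $G\in B(F_0,R)$, use linearity to estimate the Euclidean norm of $(\hat P\phi-G\phi)_\phi$ on each group. Let $N(G)$ be the largest estimate. Return a $G$ minimizing $N(G)$.
>
> **Subroutine TABULATE**
> 1. In one pass, compute $\hat P\phi$ for all $\phi\in\Phi(F',2s,s/2)$, all $F'\in Y_s\cap B(F_0,3R)$, and $s=R,R/2,\dots,2r$.
> 2. Set $F\leftarrow F_0$. For $s=R,R/2,\dots,2r$, let $F'$ be the point of $Y_s$ nearest to $F$, and replace $F$ by a $G\in B(F',2s)$ minimizing $\max_{\phi\in\Phi(F',2s,s/2)}|\hat P\phi-G\phi|$. Stop early if a required value was not stored.
> 3. Return $F$.

FIG. 3.1. *Algorithm LOCALIZE*

Each pass computes exact sums of multiples of $1/n$. Its result therefore does not depend on the order of the points.

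### 3.3. Proof of Theorem 3.1.

Every pass reuses the same sample, so we first fix two events that cover all the tests the algorithm could need.

*Event 1.* For all powers of two $s\in[A\epsilon,A]$, all $F'\in Y_s\cap B(F^*,2s)$ and all $\phi\in\Phi(F',2s,s/2)$, we have $|\hat P\phi-F^*\phi|<s/8$.

There are $O(1)$ such tests for each $s$. Lemma 3.3, with $\lambda=24$ and $t=s/16$, bounds the failure probability by $\sum_sO(e^{-\Omega(ns^2)})$. For large $A$ this is at most $e^{-n\epsilon^2}/20$.

*Event 2.* For all powers of two $A\epsilon\le r\le R\le A$ with $\xi\le r$, all $F_0\in B(F^*,R)$ and all $\phi\in\Phi(F_0,R,r)$, we have $|\hat P\phi-F^*\phi|\le\xi$.

There are $n^{O(1)}$ cases. By Lemma 3.3 with $t=\xi/2$, the failure probability is at most $1/(100n)$ for large $A$.

Only $O(\log n)$ passes are not skipped, so SKETCH makes $n^{O(1)}$ estimates in total. With $\delta=n^{-O(1)}$, all are correct except with probability $1/(100n)$. Assume this, together with Events 1 and 2.

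**CLAIM:** If $\rho(F_0,F^*)\le R$, then the subroutine that is called returns a point within $r$ of $F^*$.

*Proof of Claim.* Suppose SKETCH returns $G$. For every $\phi\in\Phi(F_0,R,r)$,

$$|\hat P\phi-G\phi|\le2N(G)\le2N(F^*)\le3\sqrt g\,\xi.$$

Thus $|G\phi-F^*\phi|\le4\sqrt g\,\xi\le r/4$, and Lemma 3.2 applies.

For TABULATE, suppose $\rho(F,F^*)\le s$ at the start of an iteration. Then $\rho(F',F^*)\le2s$ and $\rho(F',F_0)\le3R$, so the required values were stored. By Event 1, the minimizer $G$ satisfies $|G\phi-F^*\phi|<s/4$ on all of $\Phi(F',2s,s/2)$. Lemma 3.2 gives $\rho(G,F^*)<s/2$. This proves the claim.

Since $R_0\ge2$, induction shows that the output is within $R_\ell+3\sigma=O(\epsilon)$ of $P$.

It remains to bound the memory. SKETCH has $O(1+(R/r)^D\xi^2/r^2)$ groups, each using $O(\log^2n)$ bits. TABULATE has $O((R/r)^D)$ counters of $O(\log n)$ bits. It is called only when $r<16\xi$, so it obeys the same bound. Finally, (3.1) gives

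$$(R/r)^D\xi^2/r^2=O\big((R/r)^\Delta r^{-2}\sigma^2\log n\big)=O(\sigma^2T\log n).\qquad\square$$

The assumption that $P$ is close to $\mathcal F$ can be removed by Lepski's method [17].

**COROLLARY 3.4.** *There is an $\ell$-pass algorithm using $O(n^{1/((1+2/\Delta)^\ell-1)}\log^4n)$ bits that, for every $P$, has error $O(\rho(P,\mathcal F)+n^{-1/2})$ with probability at least $0.9$.*

*Proof.* Run LOCALIZE in parallel with $\sigma=\epsilon=\epsilon_i$, for all $\epsilon_i=2^in^{-1/2}\le1$ with $i\ge0$. In each run $\sigma^2T\le n^{\gamma^\ell/(1-\gamma^\ell)}$, which gives the memory bound.

Let $G_i$ be the outputs, and let $i^*$ be the least index with $\epsilon_{i^*}\ge\rho(P,\mathcal F)$. If there is no such index, the error bound is trivial. With probability at least $0.9$, we have $\rho(G_i,P)\le C\epsilon_i$ for all $i\ge i^*$, where $C$ is the constant of Theorem 3.1.

Return $G_i$ for the least $i$ such that $\rho(G_i,G_{i'})\le2C\epsilon_{i'}$ for all $i'>i$. The index $i^*$ qualifies, so the error is at most $3C\epsilon_{i^*}$. □

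In particular, $\lceil\log\log n/\log(1+2/\Delta)\rceil$ passes suffice with $O(\log^4n)$ bits.

**REMARK.** If $P\in\mathcal F$ and the order is random, one pass and $O(\log n)$ bits give error $O(n^{-1/2})$. Perform the iterations of TABULATE in turn, letting the one at scale about $2^iAn^{-1/2}$ read its own $n/2^{i+1}$ points. The need for further passes is thus entirely due to the order.

## 4. A Lower Bound for Layered Mixtures.

Write $\mathrm{KL}$ for relative entropy.

**DEFINITION 4.1.** *Let $\theta=(\theta_1,\dots,\theta_{\ell+1})$ consist of independent random digits. A layered mixture is a distribution*

$$F_\theta=\tfrac12Q+\sum_{j=1}^{\ell+1}w_j\,q_jQ,$$

*where $Q$ is a fixed distribution, the $w_j\ge0$ are constants with sum $1/2$, and $q_j$ is a probability density with respect to $Q$ that depends only on $\theta_1,\dots,\theta_j$. It has spread $(\kappa_1,\dots,\kappa_\ell)$ if, for each $j\le\ell$, each value of the digits other than $\theta_j$, and each distribution $\nu\ll Q$,*

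$$\mathbf E_{\theta_j}\big(1-\sqrt{\nu q_{j+1}}\big)^2\le\kappa_j\,\mathrm{KL}(\nu\|Q). \tag{4.1}$$

When $w_{j+1}=0$, we take $q_{j+1}=1$ and $\kappa_j=0$.

**THEOREM 4.2.** *There is a randomized rule for ordering $n$ samples from $F_\theta$ with the following property. For every $\ell$-pass algorithm using $S$ bits, the joint law of $\theta$ and the output is within total variation distance*

$$e^{-n/8}+6\ell\sqrt{nS}\sum_{j=1}^\ell w_{j+1}\sqrt{\kappa_j} \tag{4.2}$$

*of a law in which $\theta$ has its original distribution and $\theta_{\ell+1}$ is independent of $(\theta_1,\dots,\theta_\ell,\text{output})$.*

*Proof.* **The order.** Give each point a label in $\{0,\dots,\ell+1\}$ recording the component it came from, with $0$ standing for $Q$. An adversary who knows $\theta$ can draw the labels from their conditional law given the points. The labels are independent of $\theta$.

Let $t_j$ be the number of points with label $j$. By Hoeffding's inequality, $t_0\ge n/4$ except with probability $e^{-n/8}$. Condition on labels for which this holds, and fix the random bits of the algorithm.

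For $j\ge2$, combine each point of label $j$ with $m_j-1$ unused points of label $0$, where $m_j=\lceil n/(4\ell t_j)\rceil$. Shuffle these $m_j$ points uniformly to form a *batch*. The $t_j$ batches form *block $j$*, which is empty if $t_j=0$. This uses at most $n/4$ points of label $0$. All remaining points form block $1$, regarded as a single batch. The stream is

$$\text{block }\ell+1,\quad\text{block }\ell,\quad\dots,\quad\text{block }1.$$

Given $\theta$, the batches are independent. For $j\ge2$, a batch of block $j$ has density $\frac1{m_j}\sum_sq_j(x_s)$ with respect to $Q^{m_j}$.

**The hybrids.** For $0\le j\le\ell+1$, let $\mu_j$ be the law of $\theta$ and the stream when blocks $1,\dots,j$ are as above and all other points are independent draws from $Q$. The true law is $\mu_{\ell+1}$. Under $\mu_j$, the stream depends on $\theta$ only through $\theta_1,\dots,\theta_j$.

The *transcript* lists the memory state after every batch in every pass. For $1\le j\le\ell$, let $\Pi_j$ be its prefix up to the end of block $j+1$ in pass $j$. The streams that produce a given prefix form a product set, because each batch need only carry its recorded entry states to its recorded exit states.

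Fix $j$, and write $m=m_{j+1}$ and $t=t_{j+1}$. For batch $i$ of block $j+1$, let $E_i$ be its factor in the product set determined by $\Pi_j$. Let $\nu_i$ be the law of a uniformly chosen point of a batch drawn from $Q^m(\cdot\mid E_i)$. Changing the law of this batch from $Q^m$ to its true law multiplies the probability of $\Pi_j$, given $\theta$, by

$$L_i=\nu_iq_{j+1}.$$

Put $\Lambda_j=\prod_iL_i$ and $e_j=\mathbf E_{\mu_j}(1-\Lambda_j)_+$, with $e_0=0$.

Block $j+1$ is not read again before the end of $\Pi_{j+1}$. Hence $\Lambda_j$ is also the likelihood ratio of $(\theta,\Pi_{j+1})$ between $\mu_{j+1}$ and $\mu_j$, and $e_j$ is the corresponding total variation distance. Likewise, $e_\ell$ is the distance between $\mu_{\ell+1}$ and $\mu_\ell$ for $\theta$ and the entire transcript. It therefore suffices to bound $e_\ell$.

The quantity $(1-\Lambda_j)_+$ is a function of $(\theta,\Pi_j)$ with values in $[0,1]$. Consequently

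$$e_j\le e_{j-1}+\mathbf E_{\mu_{j-1}}(1-\Lambda_j)_+. \tag{4.3}$$

For $j=1$, this holds because $\Pi_1$ does not depend on block $1$.

**CLAIM:** $\mathbf E_{\mu_{j-1}}(1-\Lambda_j)_+\le6\ell t\sqrt{\kappa_jS/n}$.

*Proof of Claim.* Assume $t\ge1$, and take all expectations under $\mu_{j-1}$. Every subproduct of the $L_i$ is a likelihood ratio, and so has mean $1$. By Cauchy–Schwarz and Fact 2.4,

$$\mathbf E(1-\Lambda_j)_+=\tfrac12\mathbf E|1-\Lambda_j|\le\Big(\mathbf E\big(1-\sqrt{\Lambda_j}\big)^2\Big)^{1/2}\le\Big(4\sum_i\mathbf E\big(1-\sqrt{L_i}\big)^2\Big)^{1/2}.$$

Under $\mu_{j-1}$, the digit $\theta_j$ is independent of the stream and the other digits. We may therefore average over it by (4.1). Convexity and superadditivity of relative entropy then give

$$\mathbf E\big(1-\sqrt{L_i}\big)^2\le\kappa_j\,\mathbf E\,\mathrm{KL}(\nu_i\|Q)\le\frac{\kappa_j}{m}\,\mathbf E\log\frac1{Q^m(E_i)}.$$

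Batch $i$ has law $Q^m$ and always lies in $E_i$. Thus $\Pr[E_i=E]\le Q^m(E)$ for every set $E$, and the last expectation is at most the entropy of $E_i$. This entropy is at most $2\ell S$, since $E_i$ is determined by at most $2\ell$ memory states.

Using $1/m\le4\ell t/n$, we obtain the bound $(32\ell^2t^2\kappa_jS/n)^{1/2}$. This proves the claim.

Sum (4.3) over $j$, and average over the labels and the random bits. Since $\mathbf Et_{j+1}=nw_{j+1}$, the result is (4.2). □

## 5. Matching Bounds on Memory.

In this section $n\ge32$, $S\ge1$ and

$$T=10^4\ell^4nS.$$

If $w_{j+1}^2\kappa_j\le1/T$ for every $j$, then (4.2) is at most $e^{-4}+0.06<0.1$. We verify this condition for two families.

### 5.1. Two Uniform Distributions.

Let $U[x,y]$ denote the uniform distribution on $[x,y]$, and let

$$F_z=\tfrac12U[0,2]+\tfrac12U[z,z+1],\qquad z\in[0,1].$$

**THEOREM 5.1.** *For $S\ge C\log^3n$, with $C$ a suitable constant, an $\ell$-pass algorithm with $S$ bits estimates $z$ to within $\tilde O(1/n+(nS)^{-(1-2^{-\ell})})$ with probability at least $0.9$.*

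*Conversely, let $z$ be uniform in $[0,1]$. There is an ordering rule under which every $\ell$-pass algorithm with $S$ bits satisfies*

$$\Pr\big[|\hat z-z|\le\tfrac1{16}T^{-(1-2^{-\ell})}\big]\le0.35.$$

*Proof.* The densities are at most $1$, and $\|F_z-F_{z'}\|_2^2=|z-z'|/2$. The family therefore has dimension $2$ in $L^2$, and the upper bound follows from Theorem 3.1.

For $0\le j\le\ell$, let $h_j$ be the largest power of two not exceeding $T^{-(1-2^{-j})}$. Let $I_j=[z_j,z_j+h_j)$ be the dyadic interval of that length containing $z$. For $1\le j\le\ell$, the digit $\theta_j$ is the position of $I_j$ in $I_{j-1}$. It is uniform over $N_j=h_{j-1}/h_j$ values. The last digit is $\theta_{\ell+1}=z-z_\ell$. Put $h_{\ell+1}=0$ and $z_{\ell+1}=z$.

The intervals $C_j=[z_j+h_j,z_j+1]$ increase from $C_0=\{1\}$ to $C_{\ell+1}=[z,z+1]$. Let

$$Q=U[0,2],\qquad A_j=C_j\setminus C_{j-1},\qquad w_j=Q(A_j)=(h_{j-1}-h_j)/2.$$

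Then $F_z$ is a layered mixture, with $q_j=1_{A_j}/w_j$ whenever $w_j>0$.

Up to endpoints, $A_{j+1}\subseteq I_j\cup(I_j+1)$. As $\theta_j$ varies, the sets $A_{j+1}$ are therefore disjoint. Squared Hellinger distance is at most relative entropy, so

$$\mathbf E_{\theta_j}\big(1-\sqrt{\nu q_{j+1}}\big)^2=\frac1{N_jw_{j+1}}\sum_{\theta_j}\Big(\sqrt{Q(A_{j+1})}-\sqrt{\nu(A_{j+1})}\Big)^2\le\frac{\mathrm{KL}(\nu\|Q)}{N_jw_{j+1}}.$$

We may thus take $\kappa_j=1/(N_jw_{j+1})$, which gives

$$w_{j+1}^2\kappa_j\le\frac{h_j^2}{2h_{j-1}}\le\frac1T.$$

Under the comparison law of Theorem 4.2, $z$ is uniform in $I_\ell$ given $I_\ell$ and the output. It lies within $h_\ell/8$ of $\hat z$ with probability at most $1/4$. Under the true law, the probability is at most $0.35$. Finally, $h_\ell\ge\frac12T^{-(1-2^{-\ell})}$. □

### 5.2. Every Dimension.

**THEOREM 5.2.** *For every $D>0$ there are a family $\mathcal F_D$, of dimension $D$ in all three distances, and a constant $c>0$ with the following property. Let $\gamma=D/(D+2)$. For all $n,\ell,S$ there are a prior on $\mathcal F_D$ and an ordering rule under which every $\ell$-pass algorithm with $S$ bits has error at least $cT^{-(1-\gamma^\ell)/2}$ with probability at least $0.65$.*

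*Proof.* Let $V$ be the set of nonempty finite binary strings, and let $Q$ be uniform on $[0,1]^V$. Let $\chi_v(x)$ equal $1$ if $x_v\le1/2$, and $-1$ otherwise. Then $1+\chi_v$ is the density of the uniform distribution on half of the cube.

Put $\beta=2^{-1/D}$ and $b_i=\frac12(1-\beta)\beta^{i-1}$, so that $\sum_{i>d}b_i=\beta^d/2$. For an infinite binary string $\omega$ with prefixes $\omega|i$, define

$$F_\omega=\tfrac12+\sum_{i\ge1}b_i(1+\chi_{\omega|i}).$$

These densities lie in $[\frac12,\frac32]$. In the $L^2$ case, we use the reference measure $2Q$ to bring them below $1$.

Suppose the longest common prefix of $\omega$ and $\omega'$ has length $d$. Then $|F_\omega-F_{\omega'}|\le\beta^d$ pointwise. Integrating against $\chi_{\omega|d+1}$ shows that their $L^1$ distance is at least $b_{d+1}$. All three distances are therefore $\Theta(\beta^d)$.

It follows that the members of a ball of radius $R$ share a prefix of length $d$ with $\beta^d=O(R)$. Members that are $r$-separated have distinct prefixes of a length $d'\ge d$ with $\beta^{d'}=\Omega(\min(r,1))$. There are at most $2^{d'-d}=O((R/r)^D)$ of them, so the dimension is $D$.

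Choose $\omega$ uniformly. Let $r_j=T^{-(1-\gamma^j)/2}$, and let $d_j$ be the least integer with $\beta^{d_j}\le r_j$. Put $d_{\ell+1}=\infty$. The digit $\theta_j$ consists of the bits in positions $d_{j-1}<i\le d_j$, and layer $j$ consists of the components with these indices. Then $w_{j+1}\le r_j/2$. Since $r_j^{-D}\le2^{d_j}<2r_j^{-D}$, identity (3.1) with $\Delta=D$ shows that $\theta_j$ takes

$$N_j=2^{d_j-d_{j-1}}\ge\tfrac12Tr_j^2$$

values, for each $j\le\ell$.

Pinsker's inequality and superadditivity give $\sum_v(\nu\chi_v)^2\le2\,\mathrm{KL}(\nu\|Q)$. The function $q_{j+1}-1$ is a convex combination, with fixed coefficients, of functions $\chi_{\omega|i}$ with $i>d_j$. For each such $i$, different values of $\theta_j$ give different strings $\omega|i$. By convexity,

$$\mathbf E_{\theta_j}\big(1-\sqrt{\nu q_{j+1}}\big)^2\le\mathbf E_{\theta_j}(\nu q_{j+1}-1)^2\le\frac2{N_j}\mathrm{KL}(\nu\|Q).$$

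Thus $w_{j+1}^2\kappa_j\le1/T$ with $\kappa_j=2/N_j$.

Under the comparison law of Theorem 4.2, bits $d_\ell+1$ and $d_\ell+2$ are uniform given the earlier bits and the output. Members of $\mathcal F_D$ that differ in these two bits are $\Omega(r_\ell)$ apart. For small $c$, the output is therefore within $cr_\ell$ of $F_\omega$ with probability at most $1/4$. Under the true law, the probability is at most $0.35$. □

Le Cam's two-point argument [16] shows that error $\Omega(n^{-1/2})$ is unavoidable for $\mathcal F_D$, and error $\Omega(1/n)$ for $z$, even with unlimited memory. Both terms of the $L^1$ and $L^2$ upper bounds are therefore necessary. Solving the bound of Theorem 5.2 for $S$, or for $\ell$, gives the counterpart of Corollary 3.4.

**COROLLARY 5.3.** *Learning $\mathcal F_D$ to error $O(n^{-1/2})$ with probability $2/3$ in $\ell$ passes requires $\Omega(\ell^{-4}n^{1/((1+2/D)^\ell-1)})$ bits. With polylogarithmic memory, it requires $(1-o(1))\log\log n/\log(1+2/D)$ passes.*

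## 6. Locating the Jumps of a Mixture of k Uniform Distributions.

The dimension of a mixture grows with the number of components. Separated jumps can be treated one at a time, however, so the exponent of Theorem 5.1 persists.

Call a step density on $[0,1]$ *$c$-regular* if it is at most $1/c$, its steps have length at least $c$, and adjacent heights differ by at least $c$. Constants in this section depend on $c$.

**THEOREM 6.1.** *Let $M$ and $n$ be sufficiently large in terms of $c$. With probability at least $0.9$, an $\ell$-pass algorithm using $O(M\log n)$ bits locates all jumps of a $c$-regular density to within*

$$O\big((1/n+(nM)^{-(1-2^{-\ell})})\log n\big).$$

*Proof.* Let $\tau=C\log n/n$ for a large constant $C$. With probability at least $0.9$, the empirical mass of every interval $I$ with $|I|\ge\tau$ is within $(c/8)\sqrt{\tau|I|}$ of its true mass. For intervals with endpoints in $\mathbb Z/n$, this follows from Bernstein's inequality with room to spare. Other intervals are sandwiched between these.

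In the first pass, count the points in consecutive cells of length $u=\max(1/M,\tau)\le c/20$. Mark a cell if the empirical densities of its two neighbors differ by more than $c/2$. Every cell containing a jump is marked. Conversely, a marked cell and its two neighbors form a *window* containing exactly one jump. Windows of the same jump intersect and windows of different jumps do not, so we can keep one window per jump.

The cells outside the windows give all heights to within $O(\sqrt\tau)$. The mass of a window is an affine function of the position of its jump, with slope at least $c$ in absolute value. Solving with the estimated mass and heights locates the jump to within $O(\sqrt{\tau u})$.

Suppose now that a jump is known to within $h$. In the next pass, repeat the procedure on its interval of uncertainty, with $u=\max(h/M,\tau)$ and two extra cells at each end. This takes $O(M)$ counters. Starting from $h_0=1$, the error bounds satisfy

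$$h_j\le C'\sqrt{\tau\max(h_{j-1}/M,\tau)}$$

for a constant $C'\ge1$. By induction, $h_j\le C'^2\max\big((\tau/M)^{1-2^{-j}},\tau\big)$. □

After rescaling, the densities $F_z$ with $z\in[\frac14,\frac34]$ are $\frac18$-regular. An algorithm that succeeds on them with probability $0.9$ succeeds for uniform $z$ with probability at least $0.45$. Theorem 5.1 therefore shows that Theorem 6.1 is optimal, up to logarithmic factors, for all $c\le1/8$.

## 7. Conclusions and further research.

Given $n$ samples in adversarial order and $S$ bits, the quantity $nS\cdot(\text{error})^2$ can be raised to the power $D/(D+2)$ in each pass, until the sampling error is reached. No faster convergence is possible in general. This settles the tradeoff, up to logarithmic factors, in $L^1$ and $L^2$ for each dimension, and for locating separated uniform components on the line.

Three questions remain.

1. In Hellinger distance, our upper bound involves $D+2$ and our lower bound involves $D$. The gap disappears when all likelihood ratios are bounded, since the distance is then equivalent to an $L^2$ distance. We do not know the general exponent.
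2. The samples in Theorem 5.2 have many coordinates, unlike those in Theorem 5.1. It would be interesting to determine the law for general $D$ when a whole sample can be stored at unit cost.
3. Our constants are exponential in $D$, and mixtures with arbitrarily light components do not have finite dimension in the sense of Definition 2.1. It remains to find a finer invariant that covers these families.
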